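# Parameter-Agnostic Sharpness-Aware Minimization Converges to Flat Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** LightSAM sets the learning rate and perturbation radius of Sharpness-Aware Minimization (SAM) adaptively, and it makes the gradient small for any hyper-parameters. This guarantee does not say whether the method finds flat minima, which is the purpose of SAM. We answer that question for every real-analytic model trained with label noise or a well-specified likelihood. For any learning rate, radius and initial point, almost every run that stays bounded, fits the data and keeps non-vanishing gradient noise converges to a single minimizer. The limit satisfies the first-order condition for minimizing the trace of the Hessian over the set of minimizers, which may have arbitrary singularities. The coordinate-wise method selects by the sum of the square roots of the Hessian diagonal instead. The proof also covers AdaGrad and SGD with learning rate $\eta/\sqrt t$. An example shows that a singularity can permanently stop the descent of sharpness, so the first-order conclusion cannot be upgraded to local optimality.

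## I. Introduction

An over-parameterized model has a continuum of minimizers, and the optimizer decides which one is returned. SAM [1] was designed to return a flat one. Its learning rate $\eta$ and perturbation radius $\rho$ are costly to tune. Cheng et al. [2] therefore proposed LightSAM, which divides both by AdaGrad-type accumulators. They bound the average gradient norm by $O(\ln T/T^{1/4})$ for all $(\eta,\rho)$.

A bound on the gradient does not distinguish between minimizers. The theorems that do distinguish between them are not parameter-agnostic: they send the hyper-parameters to zero [3], [4] or tune them to a target accuracy [5], [6].

Most of these theorems also assume the *Morse–Bott condition*, under which the minimizers form a manifold whose tangent space is the kernel of the Hessian. This can fail at exactly the solutions that flatness is meant to explain. Consider the diagonal linear network $h(a,b)=X(a\odot a-b\odot b)$ with $n$ linearly independent samples. Its Jacobian has rank at most $s$ at a solution supported on $s<n$ coordinates, and rank $n$ at solutions arbitrarily close to it. This leads to the question:

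<p align="center"><i>Does untuned SAM converge to a flat minimum, even when the minima are singular?</i></p>

We show that it does, for LightSAM without modification. As in [5], "flat" means first-order stationary for the sharpness among minimizers. Our contributions are as follows.

- We prove that the iterates of LightSAM-I converge almost surely to a flat minimum, on the event that training is bounded, fits the data and stays noisy (Theorem 1). There is no condition on $\eta$, $\rho$, the initial point or the geometry of the minimizers.
- We prove the same for LightSAM-II and for layer-wise accumulators, and identify the sharpness that each one reduces (Theorem 2).
- We extend the result to SGD and un-normalized SAM with prescribed schedules (Theorem 3).
- We show that every locally flattest minimum is stable. We also construct a model in which LightSAM stops on a straight line of minimizers, at a point where the sharpness has nonzero slope (Theorem 4).

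## II. Related Work

### A. Sharpness-Aware Minimization

Stationarity of the loss under SAM is studied in [2], [7], [8]. Bartlett et al. [9] identify a drift toward wide minima, and Deng and Pang [10] bound the sharpness of linearly stable minima. Wen et al. [3] show that, as $\eta,\rho\to0$, SAM tracks a sharpness-reducing flow on a Morse–Bott manifold for a finite time. Ahn et al. [5] give tuned algorithms that find approximately flat minima under similar regularity. The expansion of the ascent step into a gradient-norm penalty appears in [11].

### B. Gradient Noise and Adaptive Optimizers

Blanc et al. [12] found that label noise penalizes the trace of the Hessian. Li et al. [4] derived the limiting flow, and Liu et al. [13] obtained it for language models. Li, Wen and Lyu [14] showed that the corresponding limit for Adam involves the square roots of the Hessian diagonal. These three flow results assume the Morse–Bott condition.

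The closest work is that of Damian, Ma and Lee [6], who allow singular minima through a Łojasiewicz inequality. They start label-noise SGD near a minimizer and tune it to the target accuracy. They show that, with high probability, *some* iterate is near an approximately stationary point of a regularized loss. We take two ideas from them. One is to expand around a reference point over a long window. The other is to use the Łojasiewicz exponent to make the residual at that point negligible.

### C. Convergence of the Iterates

Finite-length arguments for analytic objectives go back to Łojasiewicz [15]; see also [16]. For non-vanishing noise, their stochastic versions [17], [18] need steps that decay faster than $t^{-1/2}$, which excludes AdaGrad's rate. Our use of a Moreau envelope as a potential follows Davis and Drusvyatskiy [19].

Table I compares the guarantees. Those of [2], [5], [6] are finite-time, whereas ours are asymptotic.

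**TABLE I. Guarantees related to flatness.**

| Work | Hyper-parameters | Singular minima | Conclusion |
|---|---|---|---|
| [2] | arbitrary | yes | small gradient, nothing on sharpness |
| [3], [4], [14] | tend to zero | no | a flow is tracked for a finite time |
| [5] | tuned | no | a random iterate is approximately flat |
| [6] | tuned | yes | some iterate is approximately flat |
| This work | arbitrary | yes | the whole sequence converges to a flat minimum, on the event $\mathcal E$ below |

## III. Methodology

### A. Problem Setup

Let $h:\mathbb R^d\to\mathbb R^m$ list the outputs of the model on the training inputs. The samples $\xi_t$ are i.i.d., and

$$f(x,\xi)=\ell(h(x),\xi),\qquad \mathcal L(z)=\mathbb E\,\ell(z,\xi),\qquad f(x)=\mathcal L(h(x)).$$

**Assumption 1 (Analytic model).** The maps $h$ and $\mathcal L$ are real-analytic. Each $\ell(\cdot,\xi)$ is $C^3$, and its first three derivatives are bounded on compact sets uniformly in $\xi$.

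**Assumption 2 (Information identity).** The function $\mathcal L$ has a unique minimizer $z_*$, with $\nabla^2\mathcal L(z_*)\succ0$. For some $\sigma>0$,

$$\operatorname{Cov}\big(\nabla\ell(z_*,\xi)\big)=\sigma^2\nabla^2\mathcal L(z_*).$$

Assumption 1 covers networks of any depth built from linear maps, softmax attention and activations such as GELU, tanh or softplus.

Assumption 2 does not involve the network. It holds for the square loss with fresh, bounded, centered label noise of variance $\sigma^2$. It holds with $\sigma=1$ for cross-entropy when each input's label is drawn afresh from a distribution of full support; there $h$ lists logit differences. A mini-batch of $B$ independent samples divides $\sigma^2$ by $B$.

**Notations.** Put $f_*=\mathcal L(z_*)$ and $Z=h^{-1}(z_*)$. Let $J(x)$ be the Jacobian of $h$. The Gauss–Newton matrix $G=J^\top\nabla^2\mathcal L(z_*)J$ equals $\nabla^2f$ on $Z$. The coordinates are split into $q$ groups, with projections $\Pi_1,\dots,\Pi_q$. Define

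$$S=\operatorname{tr}G,\qquad S_l=\operatorname{tr}(\Pi_lG),\qquad \widehat S=\sum_{l=1}^q\sqrt{S_l}.$$

We use $\widehat S$ only where every $S_l$ is positive.

**Definition 1 (Flat minimum).** Let $\mathcal S$ be $S$ or $\widehat S$. A point $x\in Z$ is *flat for $\mathcal S$* if there are $p_k\to x$ and $\lambda_k\to0^+$ such that

$$\nabla f(p_k)/\lambda_k+\nabla\mathcal S(p_k)\to0.$$

This is the sequential KKT condition [22] for minimizing $\mathcal S$ subject to $f\le f_*$. It extends the usual notion and remains restrictive at singular points.

**Proposition 1.**

(a) Every local minimizer of $\mathcal S$ on $Z$ is flat.

(b) If the Morse–Bott condition holds near $x$, then $x$ is flat if and only if the gradient of $\mathcal S$ along $Z$ vanishes at $x$.

(c) The function $\mathcal S$ takes finitely many values on the flat minima in any ball.

(d) The set $Z$ has a locally finite partition into manifolds, depending only on $f$, such that each flat minimum is a critical point of $\mathcal S$ on its piece.

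### B. LightSAM-I (AdaGrad-Norm)

Algorithm 1 is LightSAM-I of [2] when $q=1$ and LightSAM-II when $q=d$.

> **Algorithm 1: LightSAM with $q$ groups.** Inputs: $x_1$, $\eta>0$, $\rho\ge0$ and $u_{0,l}=v_{0,l}=\epsilon^2>0$. For $t=1,2,\dots$:
>
> 1. Draw $\xi_t$. Set $s_t=\nabla f(x_t,\xi_t)$ and $u_{t,l}=u_{t-1,l}+\|\Pi_ls_t\|^2$.
> 2. Set $w_t=x_t+\rho\sum_l\Pi_ls_t/\sqrt{u_{t,l}}$.
> 3. Set $g_t=\nabla f(w_t,\xi_t)$ and $v_{t,l}=v_{t-1,l}+\|\Pi_lg_t\|^2$.
> 4. Set $x_{t+1}=x_t-\eta\sum_l\Pi_lg_t/\sqrt{v_{t,l}}$.

On a general analytic model, training may diverge or end at a spurious critical point. We therefore ask which minimizer is selected on the event

$$\mathcal E=\Big\{\sup_t\|x_t\|<\infty,\quad \liminf_t f(x_t)=f_*,\quad \liminf_t\min_l \frac{v_{t,l}}{t}>0\Big\}.$$

**Technical Challenge.** The step size is of order $\alpha=t^{-1/2}$. The iterates fluctuate by about $\sqrt\alpha$, while the force that reduces sharpness has size $\alpha$. Under the Morse–Bott condition, a smooth projection onto $Z$ separates the two effects. No such projection is available at a singularity. Moreover $\sum_t\alpha_t^2=\infty$, so the noise is not a summable error.

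**Theorem 1.** *Let Assumptions 1 and 2 hold and let $q=1$. Fix any $\eta>0$, $\rho\ge0$, $\epsilon>0$ and $x_1$. Almost surely on $\mathcal E$, the sequence $x_t$ converges to a point $x_\infty\in Z$ that is flat for $S$. Moreover $\|x_t-x_\infty\|=O((\ln t)^{-c})$ for some random $c>0$.*

Combining this with Proposition 1(c) gives the following.

**Corollary 1.** *Almost surely on $\mathcal E$, the sharpness $\operatorname{tr}\nabla^2f(x_t)$ converges. For runs in a given ball, its limit lies in a finite set that does not depend on $\eta$, $\rho$, $\epsilon$ or $x_1$.*

**Remark 1.** The third condition in $\mathcal E$ follows almost surely from the first if $\mathbb E\|\Pi_l\nabla f(x,\xi)\|^2>0$ for all $x$ and $l$. This is a consequence of the martingale law of large numbers and (2) below. For $q=1$, the hypothesis holds in both of our examples whenever the network has a trainable output bias.

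**Remark 2.** Some noise is necessary. If $\sigma=0$, every point of $Z$ is a fixed point of Algorithm 1, however sharp it is.

*Proof Sketch.* We cut time into windows in which the step sizes add up to $\tau\approx\alpha^{-1/2-\delta}$. Over such a window the drift $\alpha\tau$ exceeds the fluctuation $\sqrt\alpha$.

Lemma 4 shows that a window moves the iterate toward its proximal point for $f+\lambda_tS$, where

$$\lambda_t=\frac{\sigma^2(\eta+2\rho)}{4\sqrt{v_{t-1}}}.$$

Its proof uses a pathwise Lyapunov equation for the second moment of the iterates. This equation determines the part of the moment that creates the drift, and no singular value of $J$ has to be inverted.

The Moreau envelope of $(f-f_*)/\lambda_t+S$ then decreases up to summable errors. Finally, we treat $\lambda^\delta$ as an additional variable. This yields a gradient inequality that remains valid as $\lambda\to0$, and hence finite length. ∎

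**Discussion.** The hyper-parameters enter the drift through the factor $\eta(\eta+2\rho)$. They set the speed of flattening, and they do not change the set of flat minima. AdaGrad-Norm is the case $\rho=0$, and the ascent step multiplies its drift by $1+2\rho/\eta$.

### C. LightSAM-II (AdaGrad)

With several groups, the accumulators change the metric and therefore the regularizer.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix any partition of the coordinates and any $\eta>0$, $\rho\ge0$, $\epsilon>0$ and $x_1$. Almost surely on $\mathcal E$, the sequence $x_t$ converges to a point $x_\infty\in Z$ that is flat for $\widehat S$. Moreover $v_{t,l}/t\to\sigma^2S_l(x_\infty)$.*

For LightSAM-II, $\widehat S=\sum_i\sqrt{(\nabla^2f)_{ii}}$ on $Z$. This is the quantity found for Adam in the small-step limit [14].

### D. Prescribed Schedules

The same argument applies to un-normalized SAM,

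$$x_{t+1}=x_t-\eta t^{-\gamma}\,\nabla f\big(x_t+\rho t^{-\gamma}\nabla f(x_t,\xi_t),\,\xi_t\big),\tag{1}$$

which is SGD when $\rho=0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\eta>0$, $\rho\ge0$ and $0<\gamma\le1/2$. Consider the event that $(x_t)$ is bounded and $\liminf f(x_t)=f_*$. Almost surely on this event, $S(x_t)$ converges and every accumulation point of $(x_t)$ is flat for $S$. If $\gamma=1/2$, then $x_t$ itself converges.*

## IV. Examples

The next theorem shows that $\mathcal E$ can have probability close to one. It also shows that Definition 1 cannot be replaced by stationarity along $Z$, even where $Z$ is smooth.

**Theorem 4.** *Consider LightSAM-I with any $\eta>0$ and $\rho\ge0$, and let $r\in(0,1)$. In each case below and for all large $\epsilon$, there is a nonempty open set of initial points from which, with probability at least $1-r$, both $\mathcal E$ and the stated conclusion hold.*

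*(i) Let Assumptions 1 and 2 hold, and let $x^\circ$ be a local minimizer of $S$ on $Z$ with $S(x^\circ)>0$. Then $\|x_\infty-x^\circ\|\le r$.*

*(ii) Let $\ell(z,\xi)=\frac12\|z-\xi\|^2$ with $\xi$ uniform on $\{\pm1\}^3$, and let*

$$h(a,b,c)=\big(b(a-b),\ b^3,\ (1-a)c\big).$$

*Then $x_\infty=0$.*

In (ii), $Z$ is the $a$-axis near the origin. On this axis $S=a^2+(1-a)^2$, which has slope $-2$ at the origin. The iterates approach through the valley $a=b$, whose walls keep them away from the axis. Thus the description of training as a gradient flow of sharpness on $Z$ can fail at a point where the rank of the Hessian drops.

## V. Conclusion

For all hyper-parameters, LightSAM converges to a flat minimum almost surely on $\mathcal E$, with no regularity assumption on the minimizers. The result concerns selection among minimizers and does not guarantee that the data are fitted. Its rate is logarithmic, and it uses analyticity and the information identity. ReLU networks and other noise structures remain open.

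## Appendix A. Useful Inequalities

After an affine change of the variable $z$ and a shift of the loss, we may assume $z_*=0$, $f_*=0$ and $\nabla^2\mathcal L(0)=I$. Then $G=J^\top J$, and $\|h\|^2\le Cf$ on any compact set.

**Lemma 1 (Gradient inequalities).**

(i) [15] For each closed ball $K$, there are $\theta,\theta'\in(0,1)$ and $C,f_0>0$ such that, on $K\cap\{f\le f_0\}$,

$$f^\theta\le C\|\nabla f\|,\qquad \operatorname{dist}(\cdot,Z)\le Cf^{\theta'}.$$

(ii) [20], [21] Let $\Phi$ be a $C^1$ globally subanalytic function on a bounded open set, and let $c\in\mathbb R$. There are $\vartheta\in(1/2,1)$ and $C,e>0$ such that $|\Phi-c|^\vartheta\le C\|\nabla\Phi\|$ wherever $|\Phi-c|<e$.

Part (ii) does not require $\Phi$ to extend to the boundary. We apply it to functions formed by arithmetic operations and square roots from analytic functions restricted to a closed ball. Such functions are globally subanalytic.

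**Lemma 2.** Let $\chi_k$ be martingale differences and let $b_k$ be predictable, with $|\chi_k|,|b_k|\le1$. With probability $1-O(t^{-2})$, for all $n\le t$,

$$\Big|\sum_{k=t}^{t+n-1}b_k\chi_k\Big|\le2\sqrt n\,\ln t\,\Big(\max_{t\le k<t+n}|b_k|+\frac1t\Big).$$

*Proof.* Apply Azuma's inequality to $b_k\mathbf 1\{|b_k|\le2^{-i}\}\chi_k$ at level $2^{-i}\sqrt n\ln t$. Each bound fails with probability at most $2e^{-(\ln t)^2/2}$. Take a union bound over $n\le t$ and $0\le i\le\lceil\log_2t\rceil$. ∎

**Lemma 3.** Let $J$ be an $m\times d$ matrix and $\alpha>0$, with $A=I-\alpha J^\top J\succeq0$. Then:

(i) $\big\|\sum_{k<n}A^{n-1-k}e_k\big\|\le2\sqrt d\,\max_{i\le n}\big\|\sum_{k<i}e_k\big\|$.

(ii) $\alpha\sum_{k<n}\|A^kJ^\top\|\le2\sqrt{n\alpha}$.

(iii) If $\big\|\sum_{k=n-i}^{n-1}\zeta_k\big\|\le H\sqrt i$ for all $i\le n$, then $\alpha\big\|\sum_{k<n}A^{n-1-k}J^\top\zeta_k\big\|\le H\sqrt{d\alpha}$.

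(iv) $\big\|A^n-\frac1n\sum_{k<n}A^k\big\|\le\frac12+\frac1{2n}$.

*Proof.* Work along a singular direction of $J$ with singular value $s$, and put $z=\alpha s^2\in[0,1]$.

Part (i) is summation by parts with monotone weights. Part (ii) follows from $z(1-z)^{2k}\le1/(k+1)$.

For (iii), assume $z>0$. The weighted sum is an average of the sums of the last $\min(i,n)$ terms, with weights $z(1-z)^{i-1}$ for $i\ge1$. By Jensen's inequality it is at most $H/\sqrt z$. Now multiply by $\alpha s$.

For (iv), convexity in $k$ gives $a^n\le a^k\le1-\frac kn(1-a^n)$ for $a=1-z$. Average over $k<n$. ∎

**Proof of Proposition 1.** (a) Minimize $\mathcal S(p)+\|p-x\|^2+kf(p)$ over a small closed ball around $x$. The minimizers $p_k$ tend to $x$, and their stationarity gives Definition 1 with $\lambda_k=1/k$.

(b) Let $p$ be near $x$ and at distance $s$ from $Z$. Then $\|\nabla f(p)\|\asymp s$, and the component of $\nabla f(p)$ tangent to $Z$ at the nearest point is $O(s^2)$. So every limit of $\nabla f(p_k)/\lambda_k$ is normal to $Z$. Conversely, if $\nabla\mathcal S(x)$ is normal, write it as $-\nabla^2f(x)y$. Then take $p_k=x+y/k$ and $\lambda_k=1/k$.

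(c) Let $K$ contain the given ball in its interior. Choose an integer $n$ with $1+1/n<1/\theta$, and put $\Phi(p,\mu)=f(p)/\mu^n+\mathcal S(p)$ for $\mu\in(0,1)$.

If $x$ is flat, Lemma 1(i) gives $f(p_k)=O(\lambda_k^{1/\theta})$. Along $(p_k,\lambda_k^{1/n})$ we therefore have $\Phi\to\mathcal S(x)$ and $\nabla\Phi\to0$. By Lemma 1(ii), such limiting values have no accumulation point. They are bounded, so there are finitely many.

(d) Take a stratification satisfying Thom's condition for $f$, which exists by [20]. This condition implies that, for $p_k\to x\in Z$, every limit of $\nabla f(p_k)/\|\nabla f(p_k)\|$ is normal to the piece containing $x$. At a flat minimum, $\nabla\mathcal S(x)$ is zero or a multiple of such a limit. ∎

## Appendix B. Proof of Theorems 1 and 2

### A. Localization

We treat Algorithm 1 and the iteration (1) together. Both have the form

$$x_{t+1}=x_t-D_tg_t,\qquad g_t=\nabla f(x_t+\widetilde D_ts_t,\xi_t),$$

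where $D_t$ is diagonal and non-increasing in $t$. For Algorithm 1, put $\gamma=1/2$ and $\nu_{t,l}=v_{t-1,l}/t$. For (1), put $q=1$ and $\nu_t=1$. Define

$$\alpha_t=t^{-\gamma},\qquad P_t=\eta\sum_l\nu_{t,l}^{-1/2}\,\Pi_l.$$

Fix an integer $M$, and let $K$ be the closed ball of radius $M+1$ around the origin. Call $t$ *regular* if $\|x_k\|\le M$ and $\nu_k\in[1/M,M]^q$ for all $k\le t$. On the events of Theorems 1–3, all times are regular for some $M$. It therefore suffices to argue for each fixed $M$.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the problem, $M$, $\eta$, $\rho$, $\gamma$ and a lower bound on $\epsilon$.

For Algorithm 1,

$$\sum_{k\le t}\|w_k-x_k\|^2=\rho^2\sum_l\sum_{k\le t}\frac{\|\Pi_ls_k\|^2}{u_{k,l}}\le\rho^2\sum_l\ln\frac{u_{t,l}}{\epsilon^2}.$$

While the iterates stay in $K$, the gradients are bounded and $\|g_k-s_k\|\lesssim\|w_k-x_k\|$. The Cauchy–Schwarz inequality then gives

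$$|u_{t,l}-v_{t,l}|\lesssim\sqrt{t\ln t}.\tag{2}$$

Define the martingale differences

$$\zeta_k=\nabla\ell(h(x_k),\xi_k)-\nabla\mathcal L(h(x_k)),\qquad \omega_k=\alpha_kP_kJ(x_k)^\top\zeta_k.$$

Then $s_k=\nabla f(x_k)+J(x_k)^\top\zeta_k$. Writing $\mathbb E_k$ for expectation given the past, Assumption 2 gives $\mathbb E_k\zeta_k\zeta_k^\top=\sigma^2I+O(\|h(x_k)\|)$.

Stop these sequences when $x_k$ leaves $K$ or $\nu_k$ leaves $[1/(2M),2M]^q$, and apply Lemma 2 entrywise. With probability $1-O(1/t_0)$, the following bounds hold for all $t\ge t_0$ and $n\le t$ before the stopping time. The sums run over $t\le k<t+n$, and $\varrho=\max_k\|x_k-x_t\|+1/t$ over the same range.

$$\begin{aligned}
\Big\|\sum\zeta_k\Big\|+\Big\|\sum(\zeta_k\zeta_k^\top-\mathbb E_k\zeta_k\zeta_k^\top)\Big\|+\frac1{\alpha_t}\Big\|\sum\omega_k\Big\|&\lesssim\sqrt n\ln t,\\
\Big\|\sum(J(x_k)-J(x_t))^\top\zeta_k\Big\|+\frac1{\alpha_t}\Big\|\sum\omega_k(x_k-x_t)^\top\Big\|&\lesssim\varrho\sqrt n\ln t.
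\end{aligned}\tag{3}$$

In particular, (3) holds almost surely for all large $t$. The rest of the argument is deterministic.

Fix $\delta>0$ such that $1/\delta$ is an integer, $\delta\le\min(1/100,\theta')$ and $(1+13\delta)\theta<1$. Throughout, $T_0$ is sufficiently large.

### B. One Window

Let $t\ge t_0$ be regular. Put $\alpha=\alpha_t$, $P=P_t$ and $|y|^2=y^\top P^{-1}y$. For $T_0\le T\le1/\alpha$, define

$$N=\lfloor T^{1/2+\delta}/\alpha\rfloor,\qquad\tau=N\alpha,\qquad F=f+\alpha\sigma^2\Big(\frac14+\frac\rho{2\eta}\Big)\operatorname{tr}(PG).$$

Note that $N/t\le\alpha\tau\le\tau/T$.

**Lemma 4.** Suppose that $p\in K$ satisfies

$$f(p)+\frac{|x_t-p|^2}{2\tau}\le T^{-1-12\delta},\tag{4}$$

and that either (a) $x_t-p=\tau P\nabla f(p)$ or (b) $x_t-p=\tau P\nabla F(p)$. Put $R=|x_t-p|+\tau/T$.

Then $|x_k-p|\lesssim R\lesssim T^{-1/4}$ for $t\le k\le t+N$, and

$$|x_{t+N}-p|\le\frac23|x_t-p|+\begin{cases}C\tau/T&\text{in case (a)},\\ CT^{-\delta/2}\,\tau/T&\text{in case (b)}.\end{cases}\tag{5}$$

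For Algorithm 1 we also have

$$\nu_{t+N,l}-\nu_{t,l}=\alpha\tau\big(\sigma^2S_l(p)-\nu_{t,l}+O(R)\big).\tag{6}$$

*Proof.* The substitution $x=p+P^{1/2}y$ reduces (5) to the case $P=I$ and changes constants by bounded factors. Write

$$J=J(p),\qquad G=J^\top J,\qquad H_i=\nabla^2h_i(p),\qquad A=I-\alpha G.$$

Count $k$ from the start of the window, and put $y_k=x_k-p$ and $\Delta_k=y_{k+1}-y_k$.

Let $\kappa=\sqrt\alpha\ln t$. Since $\alpha\le1/T$, we have $\kappa\lesssim T^{-1/2}\ln T$. The hypotheses give

$$\begin{gathered}
\tau R^2\lesssim T^{-10\delta},\qquad \tau\|h(p)\|\lesssim T^{-5\delta},\qquad \tau\|\nabla f(p)\|\lesssim R,\\
\alpha\tau\le R,\qquad \alpha\tau^2\le T^{2\delta},\qquad \kappa\lesssim T^{-\delta/2}R,\qquad \tau\kappa\lesssim T^{2\delta}.
\end{gathered}\tag{7}$$

In particular, $\alpha\lesssim R^2$, $\|h(p)\|\lesssim R\lesssim T^{-1/4}$ and $\sqrt\tau\kappa\lesssim T^{-\delta}$.

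We prove by induction on $n\le N$ that

$$y_n=A^ny_0-\alpha\sum_{k<n}A^k\nabla F(p)+O(T^{-\delta/2}R).\tag{8}$$

The first two terms together have norm at most $C_1R$ for a fixed $C_1$. Our induction hypothesis is $\|y_k\|\le(C_1+1)R$ for $k<n$. When $T_0$ is large, (8) restores it at $k=n$. Under the hypothesis, $\|y_n\|\lesssim R$, and (3) applies with $\varrho\lesssim R$.

*Step 1: Expansions.* The accumulators, or the schedule, change by a relative amount $O(N/t)$ during the window. Together with (2), this gives

$$\alpha_kP_k=\alpha\big(I+O(\alpha\tau)\big),\qquad D_k=\alpha_kP_k+O(\alpha^3),\qquad \widetilde D_k=\frac\rho\eta\alpha I+O(\alpha R).\tag{9}$$

We have $\nabla f(x)=J(x)^\top\nabla\mathcal L(h(x))$ and

$$\nabla\mathcal L(h(x_k))=\nabla\mathcal L(h(p))+Jy_k+O(\|h(p)\|R+R^2).$$

Expand $J(x_k)$ to first order as well. Since $\|h(p)\|R+R^3\lesssim T^{-5\delta}R/\tau$, we obtain

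$$\nabla f(x_k)=\nabla f(p)+Gy_k+Q_k+J^\top c_k+O(T^{-5\delta}R/\tau),\tag{10}$$

where $Q_k=\sum_i(Jy_k)_iH_iy_k$ and $c_k=O(R^2)$. From (3),

$$\alpha^2\sum_{k<n}\zeta_k\zeta_k^\top=\sigma^2n\alpha^2I+O(\alpha\tau R).\tag{11}$$

*Step 2: The second moment.* By (9), the increments satisfy both

$$\Delta_k=-\alpha\nabla f(x_k)-\omega_k+O(\alpha^2\tau R+\alpha^2)\quad\text{and}\quad\Delta_k=-\alpha J^\top\zeta_k+O(\alpha R).$$

Consider the identity

$$y_ny_n^\top-y_0y_0^\top=\sum_{k<n}\big(\Delta_ky_k^\top+y_k\Delta_k^\top+\Delta_k\Delta_k^\top\big).$$

Use the first formula and (10) in the cross terms. Use the second formula and (11) in the last term. Define

$$Y=\alpha\sum_{k<n}y_ky_k^\top-\frac{\sigma^2n\alpha^2}2I,\qquad X=\alpha\sum_{k<n}c_ky_k^\top,\qquad\Theta=\alpha\sum_{k<n}\|Jy_k\|.$$

The errors are of three kinds:

- The terms containing $Q_k$ contribute $O(R^2\Theta)$.
- The terms containing $\omega_k$ contribute $O(\sqrt\tau\kappa R)$, by (3).
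- The boundary terms, the terms containing $\nabla f(p)$ and all remainders contribute $O(T^{2\delta}R^2)$.

By (7), the last two are $O(T^{-3\delta}/\tau)$. Hence

$$GY+YG=-J^\top X-X^\top J+O\big(R^2\Theta+T^{-3\delta}/\tau\big).\tag{12}$$

Take the trace of (12). Since $|\operatorname{tr}J^\top X|\lesssim R^2\Theta$,

$$\Theta^2\le\tau\alpha\sum_{k<n}\|Jy_k\|^2\lesssim\alpha\tau^2+\tau R^2\Theta+1.$$

So $\Theta\lesssim T^\delta$, and the whole error in (12) is $O(T^{-3\delta}/\tau)$.

Now take the Frobenius inner product of (12) with $Y$. We have $\|Y\|_F\lesssim\tau R^2$ and $\|X\|_F\lesssim\tau R^3$, so

$$\|JY\|_F^2\lesssim\tau R^3\|JY\|_F+T^{-3\delta}R^2.$$

This gives $\|JY\|_F\lesssim T^{-\delta}R$. Since $Q_k=\sum_iH_iy_ky_k^\top\nabla h_i(p)$ and $\nabla S(p)=2\sum_iH_i\nabla h_i(p)$, we conclude that

$$\alpha\sum_{k<n}Q_k=\frac{\sigma^2n\alpha^2}4\nabla S(p)+O(T^{-\delta}R).\tag{13}$$

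The same bound holds for every shorter initial segment of the window.

*Step 3: The first moment.* Write $\Delta_k=-\alpha g_k+(I-\alpha D_k^{-1})\Delta_k$. The diagonal entries of $I-\alpha D_k^{-1}$ are monotone in $k$ and of size $O(\alpha\tau)$. By summation by parts, the second term has partial sums $O(\alpha\tau R)$.

Taylor's formula and (9) give

$$g_k=\nabla f(x_k)+J^\top\zeta_k+(J(x_k)-J)^\top\zeta_k+\frac\rho\eta\alpha\nabla^2f(x_k,\xi_k)s_k+O(\alpha R).$$

After multiplication by $\alpha$, the third term has partial sums $O(\sqrt\tau\kappa R)$. For the fourth term, the chain rule gives

$$\nabla^2f(x_k,\xi_k)s_k=J^\top O(1)+\sum_i\zeta_{k,i}H_iJ^\top\zeta_k+O(R).$$

By (11), the middle term may be replaced by $\frac{\sigma^2}2\nabla S(p)$, at a cost of $O(\alpha\tau R)$ in the partial sums of $\alpha g_k$.

Combining these facts with (10) and (13), we obtain

$$y_{k+1}=Ay_k-\alpha\nabla F(p)-\alpha J^\top\zeta_k+\alpha J^\top O(R^2)+e_k,$$

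where the partial sums of $e_k$ are $O(T^{-\delta}R)$.

Unroll this recursion. By parts (iii), (ii) and (i) of Lemma 3, its last three terms contribute $O(\kappa)$, $O(\sqrt\tau R^2)$ and $O(T^{-\delta}R)$ respectively. By (7), this proves (8).

*Step 4: Conclusion.* In case (b), $\nabla F(p)=y_0/\tau$. In case (a), $\nabla F(p)=y_0/\tau+O(\alpha)$. Taking $n=N$ in (8) and using Lemma 3(iv) gives (5).

In the original coordinates, $\|\Pi_lg_k\|^2=\|\Pi_lJ(p)^\top\zeta_k\|^2+O(R)$. By (11), the average of this quantity over the window is $\sigma^2S_l(p)+O(R)$. The new value of $\nu_l$ gives this average the weight $N/(t+N)=\alpha\tau(1+O(R))$. This proves (6). ∎

### C. The Loss

Choose $t_0$ such that (3) holds from $t_0$ on, $1/\alpha_{t_0}\ge T_0$ and $f(x_{t_0})\le T_0^{-1-13\delta}$. This is possible because $\liminf f(x_t)=0$.

Define consecutive windows by

$$T_j=T_0+\alpha_{t_j}^{-1}-\alpha_{t_0}^{-1},\qquad t_{j+1}=t_j+N_j,$$

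where $N_j$ and $\tau_j$ are the values of $N$ and $\tau$ for $(t,T)=(t_j,T_j)$. A bar denotes the value at time $t_j$, as in $\bar x_j$ and $\bar\alpha_j$. The norm at that time is $|\cdot|_j$.

We have $T_{j+1}-T_j\le\tau_j$ and $T_j\bar\alpha_j\to1$. Consecutive values of $\tau_j$, $\bar\alpha_j$ and $\bar P_j$ agree up to factors that tend to one as $T_0\to\infty$. So (5) implies

$$\frac{|\bar x_{j+1}-p|_{j+1}^2}{2\tau_{j+1}}\le\frac12\cdot\frac{|\bar x_j-p|_j^2}{2\tau_j}+\begin{cases}C\tau_jT_j^{-2}&\text{in case (a)},\\ C\tau_jT_j^{-2-\delta}&\text{in case (b)}.\end{cases}\tag{14}$$

**Lemma 5.** As long as the times $t_j$ are regular,

$$U_j:=\min_{p\in K}\Big[f(p)+\frac{|\bar x_j-p|_j^2}{2\tau_j}\Big]\le m_j:=T_j^{-1-13\delta}.$$

*Proof.* The case $j=0$ holds by the choice of $t_0$. Assume the claim for $j$. Let $p$ be a minimizer, and put $d_j=|\bar x_j-p|_j^2/(2\tau_j)$.

The point $p$ is close to $\bar x_j$ and hence interior to $K$. So case (a) of Lemma 4 applies, and (14) gives

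$$U_{j+1}\le U_j-d_j/2+C\tau_jT_j^{-2}.$$

Also $m_j-m_{j+1}\lesssim\tau_jT_j^{-2}=o(m_j)$. This settles the case $U_j\le m_j/2$.

Otherwise, $d_j\ge m_j/4$ or $f(p)\ge m_j/4$. In the latter case, Lemma 1(i) gives

$$d_j\asymp\tau_j\|\nabla f(p)\|^2\gtrsim\tau_jm_j^{2\theta}.$$

Since $(1+13\delta)\theta<1$, in both cases $d_j/(\tau_jT_j^{-2})\to\infty$ as $T_0\to\infty$. Therefore $U_{j+1}\le m_{j+1}$. ∎

### D. The Sharpness

Let $q=1$, so that $\bar P_j$ is a scalar. Put

$$\lambda_j=\sigma^2\Big(\frac14+\frac\rho{2\eta}\Big)\bar\alpha_j\bar P_j,\qquad V_j=\frac f{\lambda_j}+S,\qquad a_j=\bar\alpha_j\tau_j.$$

The sequence $\lambda_j\asymp\bar\alpha_j$ is non-increasing, and $\lambda_{j+1}^{-1}-\lambda_j^{-1}\lesssim\tau_j$ by (9). Since $a_j\ge N_j/t_j$, we have $\sum_{i<j}a_i\ge\ln(t_j/t_0)\to\infty$.

Let $p_j$ attain the minimum in

$$E_j=\min_{p\in K}\Big[V_j(p)+\frac{|\bar x_j-p|_j^2}{2\lambda_j\tau_j}\Big],$$

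and put $\Gamma_j=\|\nabla V_j(p_j)\|$.

**Lemma 6.** If $t_j$ is regular and $T_j\bar\alpha_j\ge1/2$, then

$$\frac{f(p_j)}{\lambda_j}\le E_j-S(p_j)\lesssim\bar\alpha_j^{12\delta},\tag{15}$$

$$E_{j+1}\le E_j-c\,a_j\Gamma_j^2+Ca_j\bar\alpha_j^\delta,\tag{16}$$

$$\|\bar x_{j+1}-\bar x_j\|\lesssim a_j\big(\Gamma_j+\bar\alpha_j^{\delta/2}\big).\tag{17}$$

*Proof.* Let $U=f(p_j)+|\bar x_j-p_j|_j^2/(2\tau_j)$. Compare $p_j$ with the minimizer in Lemma 5. Since $S$ is Lipschitz on $K$,

$$U\le U_j+C\lambda_j\big(\sqrt{\tau_jU}+\sqrt{\tau_jU_j}\big).$$

Hence $U\lesssim U_j+\lambda_j^2\tau_j\lesssim m_j$. This proves (4) and (15).

The point $p_j$ is interior to $K$, so case (b) of Lemma 4 applies and $|\bar x_j-p_j|_j\asymp a_j\Gamma_j$. Now (17) follows from (5).

For (16), test the minimum defining $E_{j+1}$ at $p_j$. First,

$$V_{j+1}(p_j)-V_j(p_j)\lesssim f(p_j)\tau_j\lesssim a_j\bar\alpha_j^{12\delta}.$$

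Second, by (14), the new quadratic term is at most two thirds of the old one, plus $Ca_j\bar\alpha_j^\delta$. The old one is of order $a_j\Gamma_j^2$. ∎

**Proof of Theorem 1.** Since $\gamma=1/2$, we have $a_j=N_j/t_j$, and so $\bar\alpha_j^\delta-\bar\alpha_{j+1}^\delta\asymp a_j\bar\alpha_j^\delta$. For a large constant $C'$, put

$$\widehat E_j=E_j+C'\bar\alpha_j^\delta,\qquad\Lambda_j=\Gamma_j+\bar\alpha_j^{\delta/2}.$$

By (16), for all large $j$,

$$\widehat E_j-\widehat E_{j+1}\gtrsim a_j\Lambda_j^2.\tag{18}$$

So $\widehat E_j$ decreases strictly to a limit $E_\infty\ge0$. Put $e_j=\widehat E_j-E_\infty$. From here on, constants may also depend on $E_\infty$.

Consider $\Phi(x,\mu)=f(x)/\mu^{1/\delta}+S(x)$ on $\operatorname{int}K\times(0,1)$. At the point $(p_j,\lambda_j^\delta)$, (15) gives

$$\Phi=\widehat E_j+O(\bar\alpha_j^\delta),\qquad|\partial_\mu\Phi|\lesssim\bar\alpha_j^{11\delta},\qquad\|\nabla\Phi\|\lesssim\Lambda_j.$$

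Apply Lemma 1(ii) at the level $E_\infty$. Since $\vartheta>1/2$, it yields $e_j^\vartheta\lesssim\Lambda_j$ for large $j$. By concavity, (18) and (17),

$$e_j^{1-\vartheta}-e_{j+1}^{1-\vartheta}\ge(1-\vartheta)\frac{e_j-e_{j+1}}{e_j^\vartheta}\gtrsim a_j\Lambda_j\gtrsim\|\bar x_{j+1}-\bar x_j\|.\tag{19}$$

Thus $\bar x_j$ converges to some $x_\infty$. By Lemma 4, $p_j$ and all iterates in window $j$ lie within $O(T_j^{-1/4})$ of $\bar x_j$. So they also converge to $x_\infty$, and $x_\infty\in Z$ by (15).

We have $\sum a_j\Gamma_j<\infty$ and $\sum a_j=\infty$. Hence $\Gamma_j\to0$ along a subsequence, which is Definition 1.

Finally, (18) gives $e_j-e_{j+1}\gtrsim a_je_j^{2\vartheta}$. By convexity, $e_{j+1}^{1-2\vartheta}-e_j^{1-2\vartheta}\gtrsim a_j$, so $e_j\lesssim(\ln t_j)^{-1/(2\vartheta-1)}$ for large $j$. Summing (19) gives $\|\bar x_j-x_\infty\|\lesssim e_j^{1-\vartheta}$, which is the stated rate. ∎

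**Proof of Theorem 2.** Lemmas 4 and 5 hold for every $q$. Define

$$W(x,\nu)=\frac{\eta+2\rho}4\sum_l\Big(\frac{\sigma^2S_l(x)}{\sqrt{\nu_l}}+\sqrt{\nu_l}\Big).$$

In window $j$, the function $F$ equals $f+\bar\alpha_jW(\cdot,\bar\nu_j)$ up to an additive constant. Now take $\lambda_j=\bar\alpha_j$ and $V_j=f/\lambda_j+W(\cdot,\bar\nu_j)$. Define $E_j$ and $p_j$ as before, and put

$$\Gamma_j=\|\nabla V_j(p_j)\|+\|\nabla_\nu W(p_j,\bar\nu_j)\|.$$

The accumulators themselves descend $W$. Indeed,

$$\partial_{\nu_l}W=\frac{\eta+2\rho}{8\nu_l^{3/2}}\big(\nu_l-\sigma^2S_l\big).$$

So (6) gives

$$\begin{aligned}
W(p_j,\bar\nu_{j+1})&\le W(p_j,\bar\nu_j)-c\,a_j\|\nabla_\nu W(p_j,\bar\nu_j)\|^2+Ca_j\bar\alpha_j^\delta,\\
\|\bar\nu_{j+1}-\bar\nu_j\|&\lesssim a_j\big(\Gamma_j+\bar\alpha_j^\delta\big).
\end{aligned}$$

Insert these two bounds into the proof of Lemma 6. Then (15) holds with $W(p_j,\bar\nu_j)$ in place of $S(p_j)$, and (16) is unchanged. The bound (17) holds for the pair $(\bar x_j,\bar\nu_j)$.

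Repeat the proof of Theorem 1 with

$$\Phi(x,\nu,\mu)=f(x)/\mu^{1/\delta}+W(x,\nu)\quad\text{on}\quad\operatorname{int}K\times\big(\tfrac1{2M},2M\big)^q\times(0,1).$$

It shows that $(x_t,\nu_t)$ converges to some $(x_\infty,\nu_\infty)$ with $x_\infty\in Z$, and that $\Gamma_j\to0$ along a subsequence. Hence $\nu_{\infty,l}=\sigma^2S_l(x_\infty)>0$. At this point

$$\nabla_xW(x_\infty,\nu_\infty)=\tfrac12(\eta+2\rho)\,\sigma\,\nabla\widehat S(x_\infty).$$

Rescaling $\lambda_j$ by this positive constant shows that $x_\infty$ is flat for $\widehat S$. ∎

## Appendix C. Proof of Theorems 3 and 4

**Proof of Theorem 3.** For $\gamma=1/2$, the proof of Theorem 1 applies as written. Let $\gamma<1/2$. Lemma 6 still holds for all large $j$.

Let $I$ be a compact interval containing none of the finitely many values of $S$ at flat minima in $K$. For large $j$ with $E_j\in I$, the numbers $\Gamma_j$ are bounded away from zero. Otherwise, (15) would produce a flat minimum with value in $I$.

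By (16), $E_{j+1}<E_j$ for these $j$, and upward increments tend to zero in general. So $E_j$ cannot cross $I$ upward infinitely often. The sequence $E_j$ is bounded, so it converges. By (15), $S(x_t)$ converges as well.

For each large $j$, choose $j'>j$ with $1\le\sum_{j\le i<j'}a_i\le2$. Summing (16) gives $\sum_{j\le i<j'}a_i\Gamma_i^2\to0$. Hence $\min_{j\le i<j'}\Gamma_i\to0$. By (17) and the Cauchy–Schwarz inequality, the total displacement over these windows also tends to zero.

Every accumulation point of $(x_t)$ is therefore a limit of points $p_i$ with $\Gamma_i\to0$. So it is flat. ∎

**Proof of Theorem 4.** Relabel time so that the initial point has index $t_0=\lceil\epsilon^2\rceil$, and take $T_0=\sqrt{t_0}$. Then $T_j\bar\alpha_j=1$ for all $j$. The bounds (3) hold with probability $1-O(\epsilon^{-2})$, and we work on that event. Below, $o(1)$ refers to $\epsilon\to\infty$, uniformly in $j$.

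We have $\bar\nu_0=1+o(1)$. By (6), $\nu_t$ stays in a fixed compact subset of $(0,\infty)$ while the iterates stay in a fixed closed ball on which $S>0$. Provided $f(\bar x_0)\le m_0$, Lemmas 5 and 6 therefore apply inductively as long as the iterates remain in such a ball.

*(i)* Choose $\bar x_0$ within $1/t_0$ of $x^\circ$. Then $f(\bar x_0)\le m_0$ and $\widehat E_0\le S(x^\circ)+o(1)$.

Suppose that the iterates have so far stayed in a small fixed ball around $x^\circ$. Local minimality, Lemma 1(i) and $\delta\le\theta'$ give

$$E_j\ge S(p_j)\ge S(x^\circ)-C\operatorname{dist}(p_j,Z)\ge S(x^\circ)-C\bar\alpha_j^\delta.$$

So $e_j:=\widehat E_j-S(x^\circ)$ is positive when $C'$ is large. It is at most $e_0=o(1)$ by (18).

Applying Lemma 1(ii) at the level $S(x^\circ)$ gives (19) for these $e_j$. The total displacement of the points $\bar x_j$ is therefore $O(e_0^{1-\vartheta})=o(1)$. A single window also moves the iterate by only $o(1)$. By induction the iterates never leave the ball. Thus $\mathcal E$ holds and $\|x_\infty-x^\circ\|=o(1)$.

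*(ii)* Here $f=\frac12\|h\|^2$ after normalization, and $S=1-2a+O(\|x\|^2)$. Let $V_\lambda=f/\lambda+S$, and write $x=\lambda^{1/5}X$ with $X=(X_1,X_2,X_3)$. For bounded $X$,

$$\begin{aligned}
\Psi_\lambda:=\frac{V_\lambda-1}{\lambda^{1/5}}={}&\frac{X_2^2(X_1-X_2)^2}{2\lambda^{2/5}}+\frac{(1-a)^2X_3^2}{2\lambda^{4/5}}\\
&+\frac{X_2^6}2-2X_1+O(\lambda^{1/5}).
\end{aligned}$$

The strictly convex function $\varphi(s)=s^6/2-2s$ has its minimum $\varphi_*<0$ at $s_*=(2/3)^{1/5}$. Put $X_*=(s_*,s_*,0)$. There are constants $g\in(0,|\varphi_*|/3)$ and $c_0>0$ such that the following hold for small $\lambda$.

1. If $\frac14\le\|X-X_*\|\le\frac12$, then $\Psi_\lambda\ge\varphi_*+3g$.
2. If $\|X-X_*\|\le\frac12$ and $\|\nabla V_\lambda(x)\|\le c_0$, then $\Psi_\lambda\le\varphi_*+g$.

For the first claim, note that bounded values of $\Psi_\lambda$ force $X_1-X_2\to0$ and $X_3\to0$. On the shell, this keeps $X_2$ away from $s_*$.

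For the second claim, the derivatives in $c$ and $a$ give $c=O(\lambda)$ and $a-b=O(\lambda^{3/5})$. It follows that

$$\Psi_\lambda=\varphi(X_2)+o(1),\qquad(\partial_a+\partial_b)V_\lambda=\varphi'(X_2)+o(1).$$

The claim then holds when $c_0$ is small.

Start in a sufficiently small neighborhood of $\lambda_0^{1/5}X_*$. Then $f(\bar x_0)\lesssim\lambda_0^{6/5}=o(m_0)$. We prove by induction that

$$\|\lambda_j^{-1/5}p_j-X_*\|<\tfrac14,\qquad E_j\le1+(\varphi_*+2g)\lambda_j^{1/5}.\tag{20}$$

For $j=0$, use $E_0\le V_0(\bar x_0)$ and $\|p_0-\bar x_0\|\lesssim\lambda_0^{1/4}$.

The bound on $E_j$ in (20) is non-decreasing in $j$, because $\varphi_*+2g<0$. There are two cases.

- If $\Gamma_j>c_0$, then (16) gives $E_{j+1}\le E_j$.
- If $\Gamma_j\le c_0$, then $E_{j+1}\le V_j(p_j)+O(a_j)$. Claim 2 applies, and $a_j=o(\lambda_j^{1/5})$.

In both cases the second part of (20) holds for $j+1$.

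By Lemma 4, $\|p_{j+1}-p_j\|\lesssim\lambda_j^{1/4}=o(\lambda_j^{1/5})$. Also $\lambda_{j+1}/\lambda_j=1-o(1)$. So $\lambda_{j+1}^{-1/5}p_{j+1}$ lies within $\frac12$ of $X_*$. Since $V_{j+1}(p_{j+1})\le E_{j+1}$, Claim 1 places it within $\frac14$. This completes the induction.

Hence $p_j\to0$, and by Lemma 4, $x_t\to0$. In particular $\mathcal E$ holds. ∎
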